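# The Manifold-Hilbert Kernel Is an Ensemble on Every Complete Riemannian Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Scott proved that classification with the manifold-Hilbert kernel $\mathrm{dist}^{-d}$ is interpolating and consistent on every complete $d$-dimensional Riemannian manifold. On the sphere, they also showed that this classifier is a weighted ensemble of histogram classifiers. We ask which manifolds share the second property, and show that all of them do. More generally, every continuous nonnegative symmetric kernel that dominates a non-integrable decreasing function of the distance is exactly a weighted random partition kernel. For $d\ge2$, the Hilbert exponent is the smallest positive exponent that works on all manifolds. The special feature of the sphere is that its cells can be taken convex. For $d\ge3$, we prove that a realization by locally finite convex partitions exists only on spheres, Euclidean spaces and hyperbolic spaces.

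## 1 Introduction

Few ensemble methods are known to fit noisy labels perfectly and still converge to the Bayes risk. Wang and Scott [18] obtained one in two steps. They extended the consistency theorem of Devroye, Györfi and Krzyżak [10] to every complete Riemannian manifold. They then wrote the kernel of the round sphere as a weighted average over random hyperplane arrangements.

The second step uses random cuts that separate two points with probability proportional to their distance. Such cuts can exist only if the distance is conditionally negative definite, which fails already for the real projective plane [4]. One might therefore expect the ensemble interpretation to be confined to a few manifolds.

We show that it holds on all of them. We also identify the two features of the spherical example that cannot be kept in general: the freedom to lower the exponent, and the convexity of the cells.

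### 1.1 Problem statement

Throughout, $M$ is a complete, connected, smooth Riemannian manifold without boundary, with dimension $d$ and volume measure $\lambda$. Its *manifold-Hilbert kernel* is $K^{\mathcal H}_M(x,z)=\mathrm{dist}(x,z)^{-d}$, with value $\infty$ on the diagonal.

For a partition $\mathcal P$ of $M$, let $\mathcal P[z]$ be the cell containing $z$. The partition is *locally finite* if each compact set meets finitely many cells. Given data $(X_i,Y_i)\in M\times\{\pm1\}$, $i\le n$, the histogram classifier over $\mathcal P$ is the sign of
$$\widehat h(x\,\|\,\mathcal P)=\sum_{i=1}^nY_i\,\mathbb I\{x\in\mathcal P[X_i]\}.$$

**Definition 1.1** ([18]). A *weighted random partition* (WRP) consists of partitions $(\mathcal P_\theta)_{\theta\in\Theta}$, a probability measure $\mathfrak P$ on $\Theta$, and a measurable weight $\alpha:\Theta\to[0,\infty)$. We require $\mathbb I\{x\in\mathcal P_\theta[z]\}$ to be jointly measurable. The WRP *realizes* a kernel $K$ if
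$$K(x,z)=\mathbb E_{\theta\sim\mathfrak P}\big[\alpha(\theta)\,\mathbb I\{x\in\mathcal P_\theta[z]\}\big]\qquad\text{for all }x,z\in M.\tag{1}$$

Write $\nu=\alpha\,\mathfrak P$, and write $x\sim z$ for the event that $x$ and $z$ share a cell. Then (1) reads $K(x,z)=\nu\{x\sim z\}$. A sequence of Borel partitions with finite weights $w_j\ge0$ is a WRP, with $\mathfrak P(j)=2^{-j}$ and $\alpha(j)=2^jw_j$.

When (1) holds, the kernel classifier is an ensemble:
$$\sum_{i=1}^nY_iK(x,X_i)=\mathbb E_{\theta\sim\mathfrak P}\big[\alpha(\theta)\,\widehat h(x\,\|\,\mathcal P_\theta)\big].\tag{2}$$

**Main problem.** For which $M$ is $K^{\mathcal H}_M$ realized by a WRP? For which $M$ can the cells be taken convex?

### 1.2 Outline of approach and contributions

Start with a weighted sum of nested grid partitions whose kernel lies below the target. Merging two cells of a grid raises the kernel between those cells and changes nothing else. The grid of mesh $2^{-k}$ has about $2^{kd}$ cells in a bounded region, and under the Hilbert kernel it can carry weight about $2^{kd}$. Each level can therefore supply a correction of constant size between any two regions. There are infinitely many levels, so every correction can be given levels of its own.

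**Our contributions.**

1. The kernel $K^{\mathcal H}_M$ is realized on every $M$, by partitions whose cells are single grid cells or unions of two (Theorem 3.2). The same holds for every continuous nonincreasing radial kernel that gives a consistent classifier (Corollary 3.4).
2. For $d\ge2$, a nonconstant continuous nonincreasing radial kernel is realizable on all $d$-manifolds if and only if it is not locally integrable (Theorems 3.2 and 3.5).
3. For $d\ge3$, locally finite convex realizations exist exactly on the simply connected manifolds of constant curvature (Theorem 3.6).

### 1.3 Related work

**Interpolating kernels and forests.** Mitra and Sire [15] found convergence rates for the Hilbert estimate. Barzilai, Kornowski and Shamir [2] showed that other exponents lead to tempered or catastrophic overfitting. Arnould, Boyer and Scornet [1] proved consistency of interpolating median forests, whose partitions depend on the sample. These works do not address which kernels are ensembles.

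**Random partition kernels.** The unweighted notion is due to Davies and Ghahramani [9]. Charikar [7] observed that $1-K$ must then satisfy the triangle inequality. O'Reilly and Tran [16] described the kernels of Euclidean tessellations that generalize the Mondrian process. The closest earlier result is [18, Theorem 5.2], which realizes $\mathrm{dist}^{-s}$ on the sphere for every $s>0$. Crofton's formula [17] extends this to Euclidean and hyperbolic spaces. Our merging argument has a finite relative in Kaykobad's theorem that nonnegative, symmetric, diagonally dominant matrices are completely positive [13].

**Positive definiteness on manifolds.** Feragen, Lauze and Hauberg [12] showed that positive definiteness of geodesic Gaussian and Laplace kernels strongly restricts the geometry. Bilyk and Grabner [3] studied integrable singular kernels, and showed that no fixed power $\mathrm{dist}^{-s}$ is positive definite on all projective spaces. Theorem 3.5 gives failures for every $0<s<d$ in each dimension $d\ge2$.

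**Convexity.** Cartan's axiom of planes gives constant curvature when every tangent hyperplane is tangent to a totally geodesic hypersurface and $d\ge3$. Generic metrics have no such hypersurfaces [14]. A convex partition supplies them only in some directions, so Theorem 3.6 must handle the intermediate cases. It must also exclude every nontrivial quotient of constant curvature.

## 2 Background on convex sets

A set $A\subseteq M$ is *convex* if any two of its points are joined by at least one minimizing geodesic of $M$ lying in $A$. A WRP is *convex* if almost every $\mathcal P_\theta$ is locally finite and has convex cells.

In a ball of sufficiently small radius, any two points $x,z$ are joined by a unique minimizing geodesic $[x,z]$. This geodesic stays in the ball, and $\log_xz$ is smooth in $(x,z)$. We call an open ball *small* if both it and its concentric double have these properties. We use three standard facts.

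**(C1)** *If $A$ is a convex subset of a small ball, then $\operatorname{int}(\operatorname{cl}A)\subseteq A$.*

Indeed, suppose $A$ is dense near $p$. In normal coordinates, take a regular simplex of size $\epsilon$ centered at $p$, and approximate its vertices within $\epsilon^2$ by points of $A$. Iterated geodesic coning maps the simplex into $A$ and moves each point by $o(\epsilon)$. By Brouwer's theorem, the image contains $p$.

**(C2)** (Cheeger and Gromoll [8, §1]) *A nonempty, relatively closed, convex subset $C$ of a small ball contains a connected totally geodesic submanifold $S$ such that $[q,p)\subseteq S$ for all $q\in S$ and $p\in C$.*

**(C3)** (Tietze and Nakajima; see [5]) *A closed, connected, locally convex subset of $\mathbb R^d$ is convex.*

For other Riemannian facts, see [6].

## 3 Realizing the manifold-Hilbert kernel

**Definition 3.1.** A *profile* is a continuous nonincreasing function $\varphi:(0,\infty)\to[0,\infty)$, with $\varphi(0):=\lim_{r\downarrow0}\varphi(r)$. It is *integrable* if $\int_0^1\varphi(r)r^{d-1}dr<\infty$.

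**Theorem 3.2.** *Let $K:M\times M\to[0,\infty]$ be symmetric and lower semicontinuous. Suppose $K\ge\varphi(\mathrm{dist})$ for some non-integrable profile $\varphi$. Then $K$ is realized by a countable WRP. Each of its partitions is locally finite, and is obtained from one of the grids of Lemma 4.1 by merging finitely many disjoint pairs of cells.*

**Corollary 3.3.** *On every $M$, the manifold-Hilbert classifier is an ensemble of the form (2), with data-independent partitions and weights. If $X$ has a density, this ensemble interpolates almost surely and is consistent.*

*Proof.* Apply Theorem 3.2 with $\varphi(r)=r^{-d}$. The $X_i$ are almost surely distinct, so (2) equals $Y_i\cdot\infty$ at $X_i$. By [18, Theorem 3.2], if $X$ has a density and $Y$ is bounded, the $L_1$ error of kernel smoothing with $K^{\mathcal H}_M$ tends to zero in probability. This error bounds the excess risk of its sign, which is the sign of (2). ∎

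Consistency alone already forces an ensemble representation.

**Corollary 3.4.** *Let $\varphi$ be a profile such that $\operatorname{sgn}\sum_iY_i\varphi(\mathrm{dist}(x,X_i))$ is consistent whenever $X$ has a density on $M$. Then $\varphi(\mathrm{dist})$ is realized by a WRP.*

*Proof.* We show that $\varphi$ is non-integrable, by the mechanism used for powers in [2]. Clearly $\varphi\not\equiv0$, so there is a ball $B$ with $\varphi(\operatorname{diam}B)>0$. Let $X$ be uniform on $B$. Let $Y=1$ on a smaller concentric ball $B'$, and $Y=-1$ elsewhere.

If $\varphi$ is integrable and $B'$ is sufficiently small, then $\mathbb E[Y\varphi(\mathrm{dist}(x,X))]<0$ for all $x\in B'$. By the law of large numbers, each point of $B'$ is eventually misclassified, although the Bayes risk is zero. ∎

Non-integrability cannot be weakened.

**Theorem 3.5.** *Let $d\ge2$. For each nonconstant integrable profile $\varphi$, there is a compact $d$-manifold on which no WRP realizes $\varphi(\mathrm{dist})$. There is also a single complete $d$-manifold on which this holds for all such profiles.*

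On the latter manifold, $\mathrm{dist}^{-s}$ with $s>0$ is realizable exactly when $s\ge d$. Our last result answers the question about convex cells.

**Theorem 3.6.** *Let $d\ge3$ and $s>0$. The kernel $\mathrm{dist}^{-s}$ is realized by a convex WRP if and only if $M$ is isometric, up to scale, to $\mathbb S^d$, $\mathbb R^d$ or $\mathbb H^d$.*

## 4 Proof of Theorem 3.2

The first subsection constructs a kernel $K_0\le K$ from grids and splits $K-K_0$ into countably many terms. The second shows how to add one such term. The third adds them all.

### 4.1 Nested grids

**Lemma 4.1.** *There are locally finite Borel partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of $M$, each refining the previous one, such that the cells of $\mathcal Q_k$ have diameter at most $2^{-k}$ and each cell of $\mathcal Q_0$ contains at most $2^{kd}$ of them.*

*Proof.* After rescaling a chart, every point has a neighborhood $f((0,1)^d)$, where $f$ is a smooth embedding with $\mathrm{dist}(f(u),f(v))\le\|u-v\|_\infty$. Fix $o\in M$, and cover each compact shell $\{j\le\mathrm{dist}(o,\cdot)\le j+1\}$ by finitely many such neighborhoods of its points. This cover is countable and locally finite. Remove from each member the earlier members to obtain $\mathcal Q_0$. To obtain $\mathcal Q_k$, intersect each cell with the images, under its own $f$, of the half-open dyadic cubes of side $2^{-k}$. ∎

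Put $a_0=\varphi(1)$ and $a_k=\varphi(2^{-k})-\varphi(2^{1-k})\ge0$ for $k\ge1$. Define
$$K_0(x,z)=\sum_{k\ge0}a_k\,\mathbb I\{x\in\mathcal Q_k[z]\}.$$
If $k$ is the last level at which $x\ne z$ share a cell, then $K_0(x,z)=\varphi(2^{-k})\le\varphi(\mathrm{dist}(x,z))$. If they never share a cell, then $K_0(x,z)=0$. Thus $K_0\le K$, and both are infinite on the diagonal. Exchanging the order of summation and using non-integrability gives
$$\sum_{k\ge0}a_k2^{-kd}=(1-2^{-d})\sum_{k\ge0}\varphi(2^{-k})2^{-kd}=\infty.\tag{3}$$

For disjoint sets $A,B$, let $\chi_{A,B}$ be the indicator of $(A\times B)\cup(B\times A)$.

**Lemma 4.2.** *There are numbers $c_j\in[0,\infty)$ and distinct cells $A_j,B_j\in\mathcal Q_{l_j}$ such that*
$$K=K_0+\sum_jc_j\,\chi_{A_j,B_j}\quad\text{everywhere on }M\times M.$$

*Proof.* For distinct $A,B\in\mathcal Q_k$, the function $K_0$ is finite and constant on $A\times B$. On this set define
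$$F_k=\min\Big\{k,\ \inf_{A\times B}(K-K_0)\Big\}.$$
Put $F_k=0$ on each $A\times A$, and $F_{-1}=0$. The functions $F_k$ are symmetric and nondecreasing in $k$. Off the diagonal they converge to $K-K_0$, by lower semicontinuity. Each $F_k-F_{k-1}$ is a countable nonnegative combination of the $\chi_{A,B}$ with $A,B\in\mathcal Q_k$. Sum over $k$. ∎

### 4.2 Merging cells

**Lemma 4.3.** *Let $A,B\in\mathcal Q_l$ be distinct, let $k\ge l$, and put $N=2^{kd}$. There are partitions $\mathcal P_1,\dots,\mathcal P_N$, each obtained from $\mathcal Q_k$ by merging finitely many disjoint pairs of cells, such that*
$$\frac1N\sum_{t=1}^N\mathbb I\{x\in\mathcal P_t[z]\}=\mathbb I\{x\in\mathcal Q_k[z]\}+2^{-kd}\chi_{A,B}(x,z).$$

*Proof.* Label the level-$k$ cells inside $A$ by distinct residues modulo $N$, and do the same for $B$. To form $\mathcal P_t$, merge the cell of $A$ labeled $i$ with the cell of $B$ labeled $i+t$, for each $i$ such that both exist. A given cell in $A$ and a given cell in $B$ are merged for exactly one $t$. No other pair is ever merged. ∎

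### 4.3 Completing the proof

Every tail of the series (3) diverges. We can therefore choose, one after another, disjoint finite sets of levels $I_j\subseteq\{l_j,l_j+1,\dots\}$ with $\sum_{k\in I_j}a_k2^{-kd}\ge c_j$. Choose $b_k\in[0,a_k]$ such that
$$\sum_{k\in I_j}b_k2^{-kd}=c_j,$$
and put $b_k=0$ at unused levels.

Give $\mathcal Q_k$ the weight $a_k-b_k$. For $k\in I_j$, also give weight $b_k2^{-kd}$ to each level-$k$ partition supplied by Lemma 4.3 for $(A_j,B_j)$. All terms are nonnegative, so the kernel of this WRP is
$$K_0+\sum_j\sum_{k\in I_j}b_k2^{-kd}\chi_{A_j,B_j}=K.\qquad∎$$

## 5 Proof of Theorem 3.5

**Lemma 5.1.** *Suppose a WRP realizes $K$. If $f\in L^1(\lambda)$ and $\iint K(x,z)|f(x)f(z)|<\infty$, then $\iint K(x,z)f(x)f(z)\ge0$.*

*Proof.* Assume $f\ne0$. Fix a partition, and draw $U_1,\dots,U_m$ independently with density proportional to $|f|$. The quantity
$$\sum_{i,j}\operatorname{sgn}f(U_i)\operatorname{sgn}f(U_j)\,\mathbb I\{U_i\sim U_j\}$$
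is a sum of squares. Take expectations, divide by $m^2$, and let $m\to\infty$. This gives $\iint\mathbb I\{x\sim z\}f(x)f(z)\ge0$. Integrate against $\nu$, using Fubini's theorem. ∎

We violate this inequality on a thickened complete bipartite graph. Since $\varphi$ is a nonconstant profile, there is a rational $r>0$ with $\varphi(3r/2)>\varphi(2r)$.

Take $N$ "left" and $N$ "right" round $d$-spheres of radius $r/100$. Join each left sphere to each right sphere by a thin product cylinder of length $r$. Attach the cylinders through short smoothing collars, at disjoint tiny discs removed from the open southern hemispheres. Call the resulting compact manifold $M_{r,N}$.

In each sphere, consider the cap of angular radius $\pi/4$ about the north pole. If the discs and collars are sufficiently small, then:

- within a cap, distances are the round distances, since leaving the northern hemisphere gives no shortcut;
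- points in caps on opposite sides are at distance at most $3r/2$;
- points in different caps on the same side are at distance at least $2r$.

Let $E$ be the mean of $\varphi(\mathrm{dist})$ over pairs of points in one cap. It is finite because $\varphi$ is integrable, and it does not depend on $N$. Let $f$ be the sum of the uniform densities on the left caps, minus the corresponding sum on the right. Then
$$\iint\varphi(\mathrm{dist}(x,z))f(x)f(z)\le2NE+2N^2\big(\varphi(2r)-\varphi(3r/2)\big).$$
This is negative for large $N$, so Lemma 5.1 proves the first assertion.

For the second, list the manifolds $M_{r,N}$ over all rational $r>0$ and all $N$. Join consecutive ones by a thin tube of length one, again attached in southern hemispheres. The result is complete. A path that leaves one piece can return only through the same tube, so the three distance estimates still hold in every piece. ∎

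## 6 Proof of Theorem 3.6

We first recall the construction on the three model spaces. For the converse, we show that the walls of the cells force constant curvature, and then that $M$ is simply connected.

### 6.1 Hyperplane arrangements

In $\mathbb R^d$ and $\mathbb H^d$, Crofton's formula [17] gives a measure on oriented totally geodesic hyperplanes under which those separating $x$ and $z$ have mass $\mathrm{dist}(x,z)$. Take a Poisson process with $t$ times this intensity, and assign each hyperplane to its positive side. The resulting partition is locally finite and convex, and $\Pr\{x\sim z\}=e^{-t\,\mathrm{dist}(x,z)}$. Draw $t$ from the Gamma$(s,1)$ distribution and use the weight $e^t$. The kernel is
$$\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t\,\mathrm{dist}(x,z)}dt=\mathrm{dist}(x,z)^{-s}.$$

On $\mathbb S^d$, use the arrangements of [18, Theorem 5.2]. Their cells are finite intersections of hemispheres, so only antipodal pairs need checking. A cell containing both $x$ and $-x$ is an intersection of closed hemispheres whose normals are orthogonal to $x$. Almost surely, this happens only when the normals are linearly independent. The cell then contains a point other than $\pm x$, and hence the semicircle from $x$ to $-x$ through that point.

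For the rest of the section, assume that a convex WRP realizes $K=\mathrm{dist}^{-s}$. We discard the null set of partitions that are not locally finite and convex.

### 6.2 Walls

**Lemma 6.1.** *Let $A$ be a cell of a locally finite convex partition, let $B$ be a small ball, and put $U=B\cap\operatorname{int}A$.*

1. *The set $(A\cap B)\setminus U$ has volume zero.*
2. *Locally, $\partial U\cap B$ is a Lipschitz graph with $U$ on one side. Up to a set of $(d-1)$-dimensional measure zero, it is a finite union of relatively open, connected, totally geodesic hypersurfaces, called walls.*
3. *If $x$ lies on a wall with outer normal $\eta$, then $\langle\eta,\log_xz\rangle\le0$ for all $z\in B\cap\operatorname{cl}U$.*

The reason is that an interface between two cells is itself convex. The full proof is in Appendix A.1.

Let $\mathcal N_x\subseteq T_xM$ be the set of unit normals at $x$ to all local totally geodesic hypersurfaces through $x$. The next lemma shows that these normals cannot split as they would for product-shaped cells.

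**Lemma 6.2.** *No small ball $B$ carries a smooth field of subspaces $0\ne V_x\ne T_xM$ such that $\mathcal N_x\subseteq V_x\cup V_x^\perp$ for all $x\in B$.*

*Proof.* Suppose such a field exists. Let $\Pi_x$ be the orthogonal projection onto $V_x$, and put $\xi(x,z)=\Pi_x\log_xz$. In a chart, define
$$D(x,z)=\sum_{i,j}\xi^i(x,z)\,\xi^j(z,x)\,\frac{\partial^2K}{\partial x^i\partial z^j}(x,z),\qquad x\ne z.$$
This function does not depend on the chart. We first prove that $D\ge0$.

Let $\psi\ge0$ be smooth, with compact support in $B\times B$ away from the diagonal. Put $T^{ij}(x,z)=\psi(x,z)\xi^i(x,z)\xi^j(z,x)$. An outer wall normal $\eta$ satisfies $\Pi_x\eta\in\{0,\eta\}$. Hence Lemma 6.1(3) gives $\langle\eta,\xi(x,z)\rangle\le0$ for $z\in B\cap\operatorname{cl}U$. Applying the divergence theorem in each variable,
$$\iint_{U\times U}\sum_{i,j}\partial_{x^i}\partial_{z^j}T^{ij}\,dx\,dz\ge0,$$
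because the boundary integrand is $\psi$ times a product of two nonpositive numbers.

Sum over the cells, using Lemma 6.1(1), and integrate against $\nu$. Fubini's theorem applies since $K$ is bounded on the support of $\psi$. Integrating by parts twice, we obtain
$$0\le\iint K\sum_{i,j}\partial_{x^i}\partial_{z^j}T^{ij}\,dx\,dz=\iint\psi D\,dx\,dz.$$
Since $\psi$ is arbitrary, $D\ge0$.

Now fix $x$ and use normal coordinates there. As $\epsilon\downarrow0$, the function $\epsilon^sK(\epsilon u,\epsilon v)$ converges to $|u-v|^{-s}$ with all derivatives, locally off the diagonal. For a unit vector $h$ and $z=\exp_x(\epsilon h)$, we have $\xi(x,z)=\epsilon\Pi_xh$ and $\xi(z,x)=-\epsilon\Pi_xh+O(\epsilon^2)$. Therefore
$$\epsilon^sD(x,z)\longrightarrow s\,|\Pi_xh|^2\big((s+2)|\Pi_xh|^2-1\big).$$
Choosing $0<|\Pi_xh|^2<1/(s+2)$ gives a contradiction. ∎

### 6.3 Constant curvature

We use a theorem of Eaton and Perlman [11]: *if the closure of a subgroup of $O(d)$ generated by hyperplane reflections is infinite and irreducible, then it equals $O(d)$.*

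**Proposition 6.3.** *$M$ has constant sectional curvature.*

*Proof.* Let $R$ be the curvature tensor. For $\eta\in\mathcal N_x$, the Codazzi equation gives $\langle R(u,v)w,\eta\rangle=0$ whenever $u,v,w\perp\eta$. Components containing $\eta$ three times vanish by antisymmetry. Thus the reflection $\sigma_\eta$ in $\eta^\perp$ preserves $R_x$.

Suppose the curvature is not constant. By Schur's theorem, which uses $d\ge3$, there is a point $o$ at which the stabilizer $H$ of $R_o$ is a proper subgroup of $O(d)$.

Near $o$ there is a smooth orthonormal frame in which the stabilizer of every $R_x$ lies in $H$. To construct it, start with any smooth orthonormal frame, and project $R_x$ to the nearest point of the compact orbit $O(d)\cdot R_o$. This projection is smooth and equivariant near the orbit, so it can only enlarge stabilizers. Using a local section of $O(d)\to O(d)/H$, write the projected tensor as $g(x)\cdot R_o$ with $g$ smooth. Rotate the frame by $g(x)$.

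Identify each tangent space near $o$ with $\mathbb R^d$ through this frame. Then
$$\mathcal N_x\subseteq\Phi:=\{\eta\in\mathbb S^{d-1}:\sigma_\eta\in H\}.$$
Let $W\subseteq H$ be the closed group generated by the $\sigma_\eta$ with $\eta\in\Phi$. If $W$ preserved a nontrivial proper subspace $V$, then $\Phi\subseteq V\cup V^\perp$, contrary to Lemma 6.2. So $W$ is irreducible. Since $W\ne O(d)$, the Eaton–Perlman theorem shows that $W$, and hence $\Phi$, is finite.

Among the small balls $B$ in the domain of the frame, choose one for which $I=\bigcup_{x\in B}\mathcal N_x$ has the fewest elements. By minimality, each $\eta\in I$ belongs to $\mathcal N_x$ for a dense set of $x\in B$. By Lemma 6.2, $I$ lies in no hyperplane. It therefore contains a basis $\eta_1,\dots,\eta_d$, which we regard as vector fields on $B$.

The unit normal of a totally geodesic hypersurface in $B$ takes values in the finite set $\Phi$, so it is locally constant in the frame. Hence $\nabla_v\eta_i=0$ for all $v\perp\eta_i$ at a dense set of points, and by continuity throughout $B$. Equivalently,
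$$\nabla_v\eta_i=\langle v,\eta_i\rangle\,\omega_i,\qquad\omega_i:=\nabla_{\eta_i}\eta_i.$$
The inner products $\langle\eta_i,\eta_j\rangle$ are constant. Differentiating them gives
$$\langle v,\eta_i\rangle\langle\omega_i,\eta_j\rangle+\langle v,\eta_j\rangle\langle\omega_j,\eta_i\rangle=0\qquad\text{for all }v.$$
By linear independence, $\langle\omega_i,\eta_j\rangle=0$ for all $i,j$. Thus the $\eta_i$ form a parallel frame, and $R=0$ on $B$. The stabilizer of the zero tensor is $O(d)$, which does not lie in $H$. This is a contradiction. ∎

### 6.4 Cells in the universal cover

After rescaling, $M=\widetilde M/G$, where $\widetilde M$ is $\mathbb S^d$, $\mathbb R^d$ or $\mathbb H^d$, and $G$ is a countable group of isometries acting freely and properly discontinuously. Suppose, for a contradiction, that $G\ne\{1\}$.

Let $\rho$ be the distance in $\widetilde M$. We lift the cells, the relation $\sim$ and the kernel to $\widetilde M$, so that
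$$K(u,v)=\Big(\min_{g\in G}\rho(gu,v)\Big)^{-s}.$$
The function $\iota(u)=\frac12\min_{g\ne1}\rho(u,gu)$ is positive and continuous.

**Lemma 6.4.** *Let $A\subseteq\widetilde M$ be the preimage of a convex cell, and let $u,v\in A$.*

1. *If $\rho(u,v)<\iota(u)$, then $[u,v]\subseteq A$. If also $u\in\operatorname{int}A$, then $[u,v)\subseteq\operatorname{int}A$.*
2. *If $u\in\operatorname{int}A$ and $[u,v]$ projects to a minimizing geodesic, then $[u,v]\subseteq A$.*
3. *If $\widetilde M=\mathbb S^d$ and $A$ contains a great circle that meets $\operatorname{int}A$, then $A=\mathbb S^d$.*

*Proof.* In (1), the segment projects to the unique minimizing geodesic between its endpoints. Varying $u$ in an open set gives the second statement.

In (2), move $u$ slightly toward $v$. The shortened segment projects to a proper subsegment of a minimizing geodesic, so it is uniquely minimizing.

In (3), repeated use of (1) puts the whole circle $\Lambda$ in $\operatorname{int}A$. Suppose $\operatorname{int}A\ne\mathbb S^d$, and let $p$ be a point outside it nearest to $\Lambda$. Write $p=(\cos r)u+(\sin r)w$, with $u\in\Lambda$, $w$ a unit vector orthogonal to the plane of $\Lambda$, and $0<r\le\pi/2$. Take $u'\in\Lambda$ orthogonal to $u$. The projections of $(\cos\delta)p\pm(\sin\delta)u'$ onto that plane have squared norm $\cos^2r+\sin^2\delta\sin^2r$. For small $\delta>0$, both points are therefore closer to $\Lambda$ than $p$ is, and so are interior to $A$. By (1), their midpoint $p$ is interior as well, a contradiction. ∎

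Call a point *regular* if it is interior to its cell for almost every $\theta$. By (C1), a point is interior exactly when its cell has full volume in some ball around it, so this condition is jointly measurable. Lemma 6.1(1) and Fubini's theorem show that almost every point is regular.

One quotient needs a separate argument.

**Lemma 6.5.** *$M$ is not the projective space $\mathbb S^d/\{\pm1\}$.*

The reason is that a convex WRP on this space forces the kernel to approach its minimum with zero slope. The full proof is in Appendix A.2.

### 6.5 Completing the proof

Fix a regular $x\in\widetilde M$. Put $L=\iota(x)$, and choose $g\ne1$ with $\rho(x,gx)=2L$. In the spherical case $2L<\pi$, by Lemma 6.5. Indeed, an element sending $x$ to $-x$ is an involution without fixed points, and so equals $-1$.

Let $z$ be the midpoint of $[x,gx]$. If $h\ne1$ and $\rho(hx,z)\le L$, equality must hold in $\rho(x,hx)\le\rho(x,z)+\rho(z,hx)\le2L$, which forces $hx=gx$. By discreteness,
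$$K(u,v)=\min\{\rho(u,v),\rho(gu,v)\}^{-s}\quad\text{for }(u,v)\text{ near }(x,z).\tag{4}$$
In particular,
$$K(x,z')<K(x,z)\quad\text{for all }z'\ne z\text{ near }z\text{ on the bisector of }x\text{ and }gx.\tag{5}$$
By Lemma 6.4(2), almost everywhere on $\{x\sim z\}$, the cell of $x$ contains the broken geodesic $\Lambda=\bigcup_{k\in\mathbb Z}g^k[x,gx]$.

**The path $\Lambda$ has no corner.** The two segments at $x$ do not coincide, since otherwise $g$ would fix $z$. Suppose they meet at an angle less than $\pi$. Let $\ell$ be the complete geodesic through $x$ and $gx$. Choose $w_-\in[x,z)$ and $w_+\in(z,gx]$ very close to $z$.

A short segment across the corner contains a point $c\notin\ell$, as close to $x$ as we wish. Since $\rho(x,w_-)<\iota(x)$, we can arrange that $\rho(c,w_-)<\iota(c)$. Choose $c'\in[c,w_-)$ very close to $w_-$. Then $c'\notin\ell$, so the short segment $[c',w_+]$ crosses the bisector at a point $z'\ne z$ near $z$.

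None of these choices depends on $\theta$. Three applications of Lemma 6.4(1) show that every cell containing $\Lambda$ contains $z'$. Hence $K(x,z')\ge K(x,z)$, contrary to (5).

Thus, for every regular $x$, the path $\Lambda$ is a complete geodesic along which $g$ translates. We consider the three geometries in turn.

**Hyperbolic case.** Each $g\ne1$ has at most one axis. Countably many axes cannot contain almost every point.

**Spherical case.** The geodesic $\Lambda$ is a great circle. By Lemma 6.4(3), the partition is trivial almost everywhere on $\{x\sim z\}$. So $K(x,z')\ge K(x,z)$ for every $z'$, contrary to (5).

**Euclidean case.** Some $g\ne1$ is a minimizing element for a set of regular points $x$ of positive measure. On this set $gx+g^{-1}x=2x$, so this affine identity holds everywhere. The linear part $O$ of $g$ then satisfies $O+O^\top=2I$, which gives $O=I$. Thus $g$ is translation by a vector $2\tau$ with $|\tau|=L$.

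Fix one such $x$, a unit vector $e\perp\tau$, and a small $t>0$. Choose $y$ near $x$ such that $y+qte$ and $y+\tau+qte$ are regular for all rational $q\in[0,1]$. Almost every $y$ has this property. For $m\ge1$ and $0\le j\le m$, put
$$x_j=y+\tfrac jm\,te,\qquad z_j=x_j+\tau.$$
By (4),
$$K(x_i,z_j)=\big(L^2+(i-j)^2t^2/m^2\big)^{-s/2}.\tag{6}$$

Let $E_j=\{x_j\sim z_j\}$ and $E_j'=\{x_j\sim z_{j+1}\}$. We claim that, almost everywhere on $E'_j$, the points $x_j,z_j,x_{j+1},z_{j+1}$ all lie in one cell.

Let $A$ be the cell of $x_j$. By Lemma 6.4(2), it contains the zigzag through the points $x_j+2k\tau$ and $z_{j+1}+2k\tau$, $k\in\mathbb Z$. These points are interior to $A$ by regularity. The component of $\operatorname{cl}A$ containing the zigzag is closed and locally convex, hence convex by (C3). Its interior therefore contains the lines $x_j+\mathbb R\tau$ and $z_{j+1}+\mathbb R\tau$. By (C1), both lines lie in $A$, which proves the claim.

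In particular, $E'_j\subseteq E_j\cap E_{j+1}$ up to null sets, and (6) gives $\nu(E_j\setminus E'_j)=O(m^{-2})$. Outside the union of these differences, the claim shows inductively that $E_0$ implies $x_0\sim z_m$. Consequently,
$$(L^2+t^2)^{-s/2}=K(x_0,z_m)\ge\nu(E_0)-\sum_{j<m}\nu(E_j\setminus E'_j)=L^{-s}-O(1/m).$$
This fails for large $m$.

All three cases are impossible, so $G=\{1\}$. ∎

## 7 Discussion

The manifold-Hilbert classifier is a weighted ensemble of histograms on every manifold covered by the consistency theorem of [18]. The non-integrability that a nonincreasing radial kernel needs for consistency is enough to produce this representation. The global geometry becomes relevant when the kernel is integrable or the cells must be convex.

Our representation is exact, but it uses very deep grids, and we do not bound the size of a finite ensemble that approximates it. Theorem 3.5 does not determine the realizable exponents $s<d$ on a given compact manifold. Finally, Theorem 3.6 is false for $d=2$, because the Poisson construction of Section 6.1 works on every complete simply connected surface of nonpositive curvature. We leave open the classification of surfaces with convex realizations.

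## Appendix

### A.1 Proof of Lemma 6.1

We first draw a consequence of (C2). Fix $q\in S$. Then $C$ lies in the smooth submanifold
$$\Sigma=\{p\in B:\log_qp\in T_qS\},$$
which has the same dimension as $S$. The set $C\setminus S$ meets each radial geodesic from $q$ at most once. By polar coordinates, it is null in $\Sigma$.

For each cell $A$, let $C_A=B\cap\operatorname{cl}(A\cap B)$. This set is convex, and its interior is $U$ by (C1). If $U$ is empty, then $C_A$ lies in a submanifold of lower dimension, and the lemma holds.

Otherwise, fix a closed ball inside $U$ and a point $p\in B\cap\partial C_A$. Every $y\in C_A$ near $p$ is joined to all points of that ball by geodesics in $C_A$. In a chart, $C_A$ therefore contains $y+Q$, for one truncated open cone $Q$ independent of $y$. This uniform cone condition makes $C_A$, near $p$, the closed region on one side of a Lipschitz graph. We obtain (1), the first statement of (2), and $C_A=B\cap\operatorname{cl}U$.

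By local finiteness, $B\cap\partial U$ is the finite union of the sets $C_A\cap C_{A'}$ over cells $A'\ne A$. Each is convex, relatively closed and has empty interior. By the first paragraph, each either has $(d-1)$-dimensional measure zero, or is a connected totally geodesic hypersurface together with such a null set. These hypersurfaces are open in $\partial U$ by invariance of domain. This proves (2).

For (3), the segment $[x,z]$ lies in $C_A$, so its initial velocity cannot point outward. ∎

### A.2 Proof of Lemma 6.5

Suppose $M=\mathbb S^d/\{\pm1\}$. Its diameter is $\pi/2$, and its projective lines are closed geodesics of length $\pi$.

If a cell has an interior point and another point at distance $\pi/2$ from it, then it contains the whole line through them, by Lemma 6.4(2). By Lemma 6.4(3), it equals $M$. Applying this at a regular point shows that the trivial partition has total weight $(\pi/2)^{-s}$. Let $\nu'$ be the restriction of $\nu$ to the nontrivial partitions.

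Choose an oriented line $\ell$ uniformly, a uniform point $x$ on it, and the point $z$ at distance $t<\pi/2$ ahead of $x$. Let $p_\theta(t)$ be the probability that $x\sim z$ in $\mathcal P_\theta$. By Tonelli's theorem,
$$\int p_\theta(t)\,\nu'(d\theta)=t^{-s}-(\pi/2)^{-s}.\tag{7}$$

Fix a nontrivial partition. It has finitely many cells, whose interiors $U$ cover almost all of $M$. No such $U$ contains two points at distance $\pi/2$. By Lemma 6.4(1), $\ell\cap U$ is therefore an open arc, possibly empty, of length $a(\ell,U)\le\pi/2$. Hence
$$p_\theta(t)=\frac1\pi\,\mathbb E_\ell\sum_U\big(a(\ell,U)-t\big)_+.\tag{8}$$

We claim that $a(\ell,U)<\pi/2$ for almost every $\ell$. By Lemma 6.1, the walls of $U$ lie in finitely many projective hyperplanes, and the rest of $\partial U$ has $(d-1)$-dimensional measure zero. Almost every line misses this remainder, and is neither contained in nor perpendicular to any of those hyperplanes.

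Suppose such a line has a chord of length $\pi/2$ in $U$. Lift the chord to the sphere, and slide one endpoint slightly within its wall. The open chord stays in $U$, by transversality near its ends and compactness in between. Since the line is not perpendicular to the wall, the first variation formula gives a direction in which the chord becomes longer. Then $U$ contains two points at distance $\pi/2$, a contradiction. This proves the claim.

For $a<\pi/2$, the ratio $(a-t)_+/(\pi/2-t)$ decreases to zero as $t\uparrow\pi/2$. By (8), so does $p_\theta(t)/(\pi/2-t)$. At $t=\pi/4$ the latter is $\nu'$-integrable, by (7). Dominated convergence now gives
$$0=\lim_{t\uparrow\pi/2}\frac{t^{-s}-(\pi/2)^{-s}}{\pi/2-t}=s\,(\pi/2)^{-s-1},$$
which is impossible. ∎
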